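# A short proof of the duality between scalarization and support functions of closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zălinescu proved that the scalarization (or directional distance) function of a closed convex subset $A$ of a separated locally convex space, in a direction $k$ with $-k\notin A_\infty$, is given by a dual formula in terms of the support function of $A$. We prove this result under the same hypotheses, using only the sublinearity of support functions and the separation of a point from a closed convex set. His two duality formulas for gauges of closed convex sets, for sets containing the origin and for semi-conic sets not containing it, follow from the same argument.

*Keywords:* duality, locally convex space, support function, shortage function, gauge.

## 1 Introduction

Throughout, $X$ is a real separated locally convex space, $X^*$ is its topological dual, and $\langle x,x^*\rangle:=x^*(x)$. We write $\mathbb R_+:=[0,\infty[$, $\mathbb P:=\,]0,\infty[$ and $s\vee t:=\max\{s,t\}$, and we agree that $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

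Let $A\subset X$. Its closed convex hull is $\overline{\operatorname{conv}}A$, and $\Gamma A:=\{sa\mid s\in\Gamma,\ a\in A\}$ for $\Gamma\subset\mathbb R$. The cone $A^+$ consists of the $x^*\in X^*$ which are nonnegative on $A$. For $A\neq\emptyset$, the asymptotic cone $A_\infty$ is the set of limits of nets $(t_ia_i)$ with $a_i\in A$, $t_i\in\mathbb P$ and $t_i\to0$. By convention, $\emptyset_\infty:=\{0\}$. The upper and lower support functions of $A$ are

$$\sigma_A(x^*):=\sup_{a\in A}\langle a,x^*\rangle,\qquad \varsigma_A(x^*):=\inf_{a\in A}\langle a,x^*\rangle=-\sigma_A(-x^*).$$

For $A\ne\emptyset$ the function $\sigma_A$ takes its values in $]-\infty,\infty]$, and it is sublinear because it is a supremum of linear functions.

The only theorem we use is the separation theorem, in the following form: if $C\subset X$ is nonempty, closed and convex, and $u\in X$, then

$$u\in C\iff \langle u,u^*\rangle\le\sigma_C(u^*)\quad\forall u^*\in X^*.\tag{1}$$

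## 2 Scalarization functions and gauges

For $A\subset X$, $k\in X\setminus\{0\}$ and $x\in X$ put, as in [8],

$$\psi_{A,k}(x):=\sup\{t\in\mathbb R\mid x-tk\in A\},$$

$$\vartheta_A(x):=\sup\{t>0\mid tx\in A\},\qquad \theta_A(x):=\inf\{t>0\mid tx\in A\}.$$

Up to signs, $\psi_{A,k}$ is the scalarization function of Gerstewitz and Iwanow [6] and the shortage function of Luenberger [7]. Färe and Primont [4] stated duality relations in $\mathbb R^n$ between functions of this type and cost, revenue and profit functions. Zălinescu [8] supplied precise hypotheses for these relations and proved them in locally convex spaces.

The results of [8] are presented as a sequence of propositions. We regard as the main one [8, Prop. 11], which recovers $\psi_{A,k}$ from $\varsigma_A$ when $A$ is closed and convex and $-k\notin A_\infty$. It is Proposition 1 below. We also prove its elementary companion [8, Prop. 10], and the formulas [8, Props. 7, 9] for $\theta_A$ and $\vartheta_A$, each of which has a separate proof in [8]. The results on sections of product sets in [8, Section 5] are not considered. Earlier proofs, and what we borrow from them, are discussed in Section 5.

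## 3 Duality relations for $\psi_{A,k}$

After a translation, the problem is to find where the line $\mathbb Rk$ leaves a closed convex set $C$. The dual formula proposes a value $m$, and we check by (1) that $mk$ belongs to $C$.

**Lemma 1** *Let $C\subset X$ be a nonempty closed convex set, let $k\in X$, and put*

$$r:=\sup\{t\in\mathbb R\mid tk\in C\},\qquad m:=\inf\{\sigma_C(x^*)\mid x^*\in X^*,\ \langle k,x^*\rangle=1\}.$$

*Then $r\le m$. If $c+\lambda k\notin C$ for some $c\in C$ and $\lambda>0$, then $r=m$.*

PROOF. If $tk\in C$ and $\langle k,x^*\rangle=1$, then $t=\langle tk,x^*\rangle\le\sigma_C(x^*)$. Thus $r\le m$.

Let $c$ and $\lambda$ be as stated. By (1), some $v^*\in X^*$ satisfies $\langle c+\lambda k,v^*\rangle>\sigma_C(v^*)\ge\langle c,v^*\rangle$. Then $\langle k,v^*\rangle>0$ and $\sigma_C(v^*)<\infty$, so rescaling $v^*$ gives $m<\infty$. Since $m=-\infty$ forces $r=m$, we may suppose that $m\in\mathbb R$.

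Given any $u^*\in X^*$, fix $s>0$ with $s+\langle k,u^*\rangle>0$. Whenever $\langle k,x^*\rangle=1$, the functional $sx^*+u^*$ takes the positive value $s+\langle k,u^*\rangle$ at $k$. The definition of $m$ and the sublinearity of $\sigma_C$ therefore give

$$\big(s+\langle k,u^*\rangle\big)\,m\ \le\ \sigma_C(sx^*+u^*)\ \le\ s\,\sigma_C(x^*)+\sigma_C(u^*).\tag{2}$$

Taking the infimum over these $x^*$ and cancelling $sm$, we get $\langle mk,u^*\rangle\le\sigma_C(u^*)$. By (1), $mk\in C$, and so $m\le r$. ■

**Proposition 1** ([8, Prop. 11]) *Let $A\subset X$ be closed and convex, and let $k\in X\setminus\{0\}$. If $-k\notin A_\infty$, then*

$$\psi_{A,k}(x)=\inf\{\langle x,x^*\rangle-\varsigma_A(x^*)\mid x^*\in X^*,\ \langle k,x^*\rangle=1\}\qquad\forall x\in X.\tag{3}$$

*If $k\notin A_\infty$, then*

$$\psi_{A,-k}(x)=\inf\{\sigma_A(x^*)-\langle x,x^*\rangle\mid x^*\in X^*,\ \langle k,x^*\rangle=1\}\qquad\forall x\in X.\tag{4}$$

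PROOF. For $A=\emptyset$ both sides of (3) equal $-\infty$, since some $x^*$ has $\langle k,x^*\rangle=1$. Otherwise take $a\in A$. As $n^{-1}(a-nk)\to-k\notin A_\infty$, we have $a-nk\notin A$ for some integer $n\ge1$. So Lemma 1 applies to $C:=x-A$, with $c:=x-a$ and $\lambda:=n$. Here $r=\psi_{A,k}(x)$ and $\sigma_C(x^*)=\langle x,x^*\rangle-\varsigma_A(x^*)$, which gives (3). Formula (4) is (3) with the signs of $k$ and $x^*$ reversed. ■

The proof of the main result is now complete. Under the hypothesis of (3), it also shows that finite values of $\psi_{A,k}$ are attained. The infimum in (3) need not be attained, and the hypothesis on $k$ cannot be omitted.

**Example 1** *Let $X=\mathbb R^2$, $k=(1,0)$ and $x=(0,1)$. If $A$ is the closed Euclidean unit disc, then $\psi_{A,k}(x)=0$, while $x^*=(1,b)$ contributes $b+\sqrt{1+b^2}>0$ to the infimum in (3). If $A=\mathbb R\times\{0\}$, then $-k\in A_\infty$, the left side of (3) is $-\infty$, and the right side is $\infty$.*

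Passing from $\psi_{A,k}$ back to $\varsigma_A$ requires neither closedness nor convexity. We include this for completeness, with the conventions $\infty\cdot0:=0$ and $(-\infty)\cdot0:=-\infty$.

**Proposition 2** (cf. [8, Prop. 10]) *Let $A\subset B\subset X$, $k\in X\setminus\{0\}$ and $x^*\in X^*$, with $\langle k,x^*\rangle\ge0$. Then*

$$\varsigma_A(x^*)=\inf_{x\in B}\big(\langle x,x^*\rangle-\psi_{A,k}(x)\cdot\langle k,x^*\rangle\big),\tag{5}$$

$$\sigma_A(x^*)=\sup_{x\in B}\big(\langle x,x^*\rangle+\psi_{A,-k}(x)\cdot\langle k,x^*\rangle\big).\tag{6}$$

PROOF. The expression under the infimum in (5) equals $\inf\{\langle x-tk,x^*\rangle\mid t\in\mathbb R,\ x-tk\in A\}$. This is at least $\varsigma_A(x^*)$ for every $x\in X$, and at most $\langle x,x^*\rangle$ for $x\in A$. Hence (5) holds. Reversing the signs of $k$ and $x^*$ gives (6). ■

Our product is the one denoted by $\cdot_h$ in [8]. Formula (24) there is printed with the product $\cdot_e$, for which $(-\infty)\cdot_e0=0$. The two differ only when $\langle k,x^*\rangle=0$, and then $\cdot_h$ is the one needed, as $A=\{0\}$, $B=X$ and $x^*\ne0$ show.

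## 4 Duality relations for $\vartheta_A$ and $\theta_A$

The gauges at $x$ describe the endpoints of the intersection of a set with the ray $\mathbb Px$. Their dual formulas are obtained by taking $x$ itself as the direction.

**Proposition 3** ([8, Prop. 9]) *If $A\subset X$ and $0\in\overline{\operatorname{conv}}A$, then*

$$0\vee\vartheta_{\overline{\operatorname{conv}}A}(x)=\inf\{\sigma_A(x^*)\mid x^*\in X^*,\ \langle x,x^*\rangle=1\}\qquad\forall x\in X.$$

PROOF. Take $C:=\overline{\operatorname{conv}}A$ and $k:=x$ in Lemma 1. Since $0\in C$ and $\sigma_C=\sigma_A$, the two sides are $r$ and $m$. If $r=\infty$, they are equal because $r\le m$. Otherwise $\lambda x\notin C$ for some $\lambda>0$, and the lemma applies with $c:=0$. ■

**Proposition 4** (cf. [8, Prop. 7]) *Let $A\subset X\setminus\{0\}$ be nonempty, closed and convex, with $A=[1,\infty[\,A$. Then $A_\infty=\operatorname{cl}(\mathbb PA)$ and*

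$$\theta_A(x)=\sup\{\varsigma_A(x^*)\mid x^*\in A^+,\ \langle x,x^*\rangle=1\}\qquad\forall x\in X\setminus(-A_\infty).\tag{7}$$

PROOF. The inclusion $A_\infty\subset\operatorname{cl}(\mathbb PA)$ holds by definition. Conversely, let $s_ia_i\to u$ with $s_i>0$ and $a_i\in A$. For integers $n\ge1$ put $t_{i,n}:=\min\{s_i,1/n\}$ and $a_{i,n}:=(s_i/t_{i,n})a_i\in A$. Along the product order, $t_{i,n}\to0$ and $t_{i,n}a_{i,n}=s_ia_i\to u$. Thus $u\in A_\infty$.

Now let $-x\notin A_\infty$. Then $x\neq0$, because $0\in A_\infty$. Since $0\notin A$ and $-x\notin\mathbb PA$, the relation $tx\in A$ forces $t>0$. Hence, by (3),

$$\theta_A(x)=-\psi_{A,x}(0)=\sup\{\varsigma_A(x^*)\mid x^*\in X^*,\ \langle x,x^*\rangle=1\}.$$

If $x^*\notin A^+$, then $\varsigma_A(x^*)=-\infty$ because $A=[1,\infty[\,A$. Discarding these functionals gives (7). ■

In [8] formula (7) is stated for $x\in A_\infty\setminus(-A_\infty)$. The proof above does not need $x\in A_\infty$.

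## 5 Connections with earlier proofs

When $0\in C$, Lemma 1 is a form of the classical polarity between radial and support functions; see, for instance, [1, Lemma 1] for $X=\mathbb R^n$. A translation extends this to any line $\mathbb Rk$ that meets $C$. Proposition 1 also covers lines that miss $C$, possibly while being asymptotic to it, and then a separating functional may vanish at $k$. In our proof this situation needs no separate treatment, because a finite value of $m$ produces the point $mk\in C$.

The proof of (3) in [8] has three ingredients:

1. The set $A+\mathbb R_+k$ is closed when $-k\notin A_\infty$.
2. The identity $(A_\infty)^+=\operatorname{cl}\{x^*\mid\varsigma_A(x^*)>-\infty\}$ and the bipolar theorem yield a functional which is bounded below on $A$ and equals $1$ at $k$.
3. A point is separated from $A+\mathbb R_+k$. If the separating functional is positive at $k$, it is normalized. If it vanishes at $k$, arbitrarily large multiples of it are added to the functional from the second ingredient.

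Here the first ingredient is not needed, the second is replaced by one application of (1), and both cases of the third are replaced by (2), which holds whatever the sign of $\langle k,u^*\rangle$.

A second route, attributed to Boţ in the acknowledgement of [8], adapts the proof of [8, Prop. 9]. That argument establishes the lower semicontinuity of an infimal convolution at a point by means of nets, and then invokes the biconjugation theorem. Farkas, Koch-Medina and Munari [5, Section 4] avoid conjugates by describing an acceptance set through its support function, as we do with (1). Their sets are monotone, and their representation theorem assumes lower semicontinuity of the risk measure. In finite dimensions $r$ and $m$ are, up to sign, the min common and max crossing values of Bertsekas [2]. His duality theory proceeds through the upward extension of the set, a semicontinuity condition and nonvertical separation.

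The devices in Lemma 1 have classical sources. The construction of $v^*$ is the usual way of producing a nonvertical hyperplane. Adding a multiple of one functional to another is standard in proofs of the biconjugation theorem, and it is used in [8]. Working at the dual value also occurs in the proof of [3, Theorem 1.11], where the point $(x,f^{**}(x))$ is tested against the epigraph of $f$. The manipulation in (2) resembles the one-dimensional extension step of the Hahn–Banach theorem. The contribution of this note is the way these devices are combined: the multiplier $s$ stays fixed while $x^*$ ranges over all normalized functionals, so that $sm$ cancels and the membership $mk\in C$ follows directly.
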